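\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\C}{\mathcal C}
\newcommand{\Ent}{\mathcal H}
\newcommand{\ii}{\mathrm i}
\newcommand{\eps}{\varepsilon}
\renewcommand{\phi}{\varphi}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assm}[theorem]{Assumption}

\begin{document}
\title{The threshold for spontaneous rhythm in a class of inhibitory Hawkes processes with long-range interactions}
\author{Claude}
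\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study an inhibitory Hawkes process on $\Z$ with exponential response and weights proportional to $|i-j|^{-1-\alpha}$. The memory kernel is a $C^{1,1}$ symmetric unimodal bump on $[0,1]$, positive at $1/4$. We show that $\alpha=1$ is the exact threshold for collective rhythm. If $\alpha<1$ and the baselines are large and of comparable size, then every initial history leads, on average over space and time, to spikes that are phase-locked over arbitrarily large distances and durations. If these baselines are constant or form an ergodic sequence, there are also solutions whose population rate oscillates forever. If $\alpha\ge1$, neither phenomenon occurs, for any bounded baselines. For $\alpha>1$ the stationary solution is unique and a law of large numbers holds, however strong the inhibition. The proofs use Gibbs measures on $\Z\times(\R/\Z)$, time reversal and long-range percolation.
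\end{abstract}

\section{Introduction}

A Hawkes process \cite{Hawkes} is a point process whose rate depends on its own past. In the multivariate version used for neural networks, the spikes $Z^i$ of neuron $i$ occur with intensity
\begin{equation}\label{general}
\lambda^i_t=h_i\Big(\sum_j\int_{(-\infty,t)}\phi_{ji}(t-s)\,Z^j(ds)\Big).
\end{equation}
Stability is classical under a contraction condition \cite{BM}. Delattre, Fournier and Hoffmann \cite{DFH} constructed such processes on infinite graphs and proved laws of large numbers for linear nearest-neighbor networks. Belmabrouk \cite{Bel} studied the linear network on $\Z$ with weights proportional to $|i-j|^{-1-\alpha}$. There, $\alpha$ enters the value of the subcritical limit, while the order of growth is the same for all $\alpha$. One would like to know whether long connections can produce behavior that short ones cannot.

For neural networks, a natural candidate is a collective rhythm. Delayed inhibition is a standard explanation of fast brain oscillations \cite{BH}. For Hawkes processes, oscillations have been studied through mean-field limits \cite{DL,DLP}, in which the individual weights vanish and the input of a neuron becomes deterministic. With fixed summable weights the input stays random. Local phases then fluctuate, and the question is whether distant regions can remain in step.

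In this paper we answer this question for the graph and the weights of \cite{Bel}. In \eqref{general} we take:
\begin{itemize}
\item the \emph{response function} $h_i(x)=\mu_ie^{-x}$, which is the inhibitory case of the log-linear model used for spike trains \cite{Truccolo,BJKN};
\item the \emph{interaction function} $\phi_{ji}(t)\propto\phi(t)\,|i-j|^{-1-\alpha}$, where $\phi$ is a symmetric bump on $[0,1]$ (Assumption~\ref{hyp}).
\end{itemize}
For $\alpha\ge1$ there is no rhythm, whatever the bounded baselines $\mu_i$ (Theorem~\ref{thm:fast}). For $\alpha<1$ and large comparable baselines, phase locking sets in from every initial history, on average over space and time. If these baselines are constant or ergodic, there are solutions of minimal period $1$ (Theorem~\ref{thm:slow}).

The proofs start from the observation that the spikes of the last unit of time, wound around a circle, evolve as a Gibbs sampler. A shift of time becomes a rotation, so a rhythm is a broken continuous symmetry. The same idea was used for discrete-time Hopfield networks with symmetric delays by Herz, Li and van Hemmen \cite{HLH}. Ordered rotator models have also been used to design dynamics with periodic laws \cite{MS,JKu}, including one-dimensional long-range ones \cite{JKo}. Here the dynamics is prescribed, and we treat arbitrary initial histories. For this we prove a converse (Theorem~\ref{thm:gibbs}): stationary solutions are Gibbs if they are spatially homogeneous or if $\alpha>1/2$. The argument is in the spirit of Holley and Stroock \cite{HS}.

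For the ferromagnetic XY chain, order for $\alpha<1$ follows from reflection positivity \cite{FILS}. That proof does not apply to our measures, which have a general repulsive potential, unbounded occupation numbers and site-dependent activities. We combine instead Wolff's embedded Ising spins \cite{Wolff}, a comparison with percolation as in \cite{ACCN}, and a dyadic argument inspired by Dyson \cite{Dyson}. For $\alpha\ge1$ we adapt the equilibrium arguments of \cite{Pfister,ISV,BLP}.

Section~\ref{sec:main} states the results, and Sections~\ref{sec:gibbs}--\ref{sec:slow} prove them. Appendix~\ref{app:gibbs} collects facts on Gibbs measures, and Appendix~\ref{app:tech} contains lemmas on the dynamics.

\section{Main results}\label{sec:main}

Fix $\alpha>0$. Let $A(i,i)=0$ and $A(i,j)=c(\alpha)|i-j|^{-1-\alpha}$ for $i\ne j$, where $c(\alpha)$ makes $A$ stochastic. We view $Z^i$ as a counting measure and write $Z^i_t=Z^i((0,t])$. The intensities are
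\begin{equation}\label{model}
\lambda^i_t=\mu_i\exp\Big(-\sum_{j\in\Z}A(i,j)\int_{(t-1,t)}\phi(t-s)\,Z^j(ds)\Big),\qquad i\in\Z.
\end{equation}
The following is assumed throughout.

\begin{assm}\label{hyp}$ $
\begin{itemize}
\item The function $\phi:\R\to[0,\infty)$ has a Lipschitz derivative and vanishes outside $(0,1)$. It is non-decreasing on $[0,1/2]$, and satisfies $\phi(t)=\phi(1-t)$ and $\phi(1/4)>0$.
\item The baselines satisfy $0<\mu_i\le\mu^*$ for some constant $\mu^*$.
\end{itemize}
\end{assm}

An example is $\phi(t)=\beta\sin^2(\pi t)\mathbf 1_{[0,1]}(t)$, for any $\beta>0$. The \emph{delay} of the kernel is $\tau=\inf\{t:\phi(t)>0\}\in[0,1/4)$.

A \emph{solution} is a family of simple point processes without common points that has the intensities \eqref{model} in its own filtration. It is defined either on $\R$ or on $(0,\infty)$. In the second case one prescribes a \emph{history}, that is, finitely many spikes in $(-1,0]$ at each site. Every history determines a unique law (Lemma~\ref{lem:wp}); the convention of \cite{Bel,DFH} is the empty history. A solution on $\R$ is \emph{$p$-periodic} if its law is invariant under the time shift by $p>0$, and \emph{stationary} if this holds for all $p$.

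We sometimes take the baselines $\boldsymbol\mu=(\mu_i)$ random, with $\mu^*$ deterministic. The above notions are then understood conditionally on $\boldsymbol\mu$. A solution is \emph{homogeneous} if the law of $(\mu_i,Z^i)_{i\in\Z}$ is invariant under shifts of $\Z$.

For a finite non-empty $B\subset\Z$, an integer $\ell\ge1$ and a frequency $\xi\in\R$, define the \emph{coherence}
\begin{equation}\label{coh}
\C_{B,\ell,T}(\xi)=\frac1T\int_0^T\E\bigg|\frac1{|B|\,\ell}\sum_{j\in B}\int_{(t,t+\ell]}e^{2\pi\ii\xi s}\,Z^j(ds)\bigg|\,dt .
\end{equation}
Thus $\C(0)$ is a mean firing rate. The ratio $\C(\xi)/\C(0)\in[0,1]$ measures how well the spikes of $B$ keep a common phase at frequency $\xi$ during a time $\ell$.

\subsection{Gibbs description}

Let $\T=\R/\Z$, identified with $(0,1]$. Let $V$ be the $1$-periodic function equal to $\phi$ on $[0,1]$. It is even, and $V(s-t)$ is a non-decreasing function of the distance between $s$ and $t$ in $\T$. Let $\Omega$ be the space of point configurations on $\Z\times\T$ with a finite number $N_i$ of points at each site $i$. For $x=(i,s)$ and $y=(j,t)$, set
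\[
v(x,y)=A(i,j)V(s-t),\qquad \lambda(x\,|\,\omega)=\mu_i\exp\Big(-\sum_{y\in\omega}v(x,y)\Big).
\]
A probability $\nu$ on $\Omega$ is a \emph{Gibbs measure} if, for all measurable $G\ge0$,
\begin{equation}\label{gnz}
\int\sum_{x\in\omega}G(x,\omega-\delta_x)\,\nu(d\omega)=\iint G(x,\omega)\,\lambda(x\,|\,\omega)\,dx\,\nu(d\omega).
\end{equation}
Here $dx$ is counting measure times Lebesgue measure. Let $X_t\in\Omega$ consist of the spikes in $(t-1,t]$, with times reduced modulo $1$. Then $\lambda^i_t=\lambda((i,t)\,|\,X_t)$.

\begin{theorem}\label{thm:gibbs}$ $
\begin{itemize}
\item[(i)] If the law $\nu$ of $X_0$ is Gibbs, then $X_t$ has law $\nu$ for all $t\ge0$. The process therefore extends to a $1$-periodic solution on $\R$, whose law we denote by $\PP_\nu$. It is stationary if and only if $\nu$ is invariant under the rotations of $\T$.
\item[(ii)] Consider a stationary solution, and suppose that it is homogeneous or that $\alpha>1/2$. Then the law of $X_0$, given the baselines, is Gibbs.
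\end{itemize}
\end{theorem}

\subsection{Fast decay: $\alpha\ge1$}

\begin{theorem}\label{thm:fast}
Let $\alpha\ge1$, and fix any baselines satisfying Assumption~\ref{hyp}.
\begin{itemize}
\item[(i)] Every periodic solution, of any period, is stationary.
\item[(ii)] For every history, every $B$ and every $\xi\ne0$,
\[
\lim_{\ell\to\infty}\limsup_{T\to\infty}\C_{B,\ell,T}(\xi)=0.
\]
\item[(iii)] If $\alpha>1$, there is exactly one Gibbs measure $\nu$, and $\PP_\nu$ is the only stationary solution. For every history and every $i$,
\[
\E\Big|\frac{Z^i_t}{t}-\nu(N_i)\Big|\underset{t\to\infty}{\longrightarrow}0.
\]
\end{itemize}
\end{theorem}

\subsection{Slow decay: $\alpha<1$}

\begin{theorem}\label{thm:slow}
Let $0<\alpha<1$, $K\ge1$ and $0<\eps<\cos(2\pi\tau)$. For all $\mu$ large enough, depending only on $\alpha,\phi,K,\eps$, the following holds.
\begin{itemize}
\item[(i)] Take any baselines in $[\mu,K\mu]$, any history, any $B$ and any $\ell$. Set
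\[
\bar\C_{n,T}(\xi)=\frac1{2n+1}\sum_{|k|\le n}\C_{B+k,\ell,T}(\xi).
\]
Then
\[
\liminf_{n,T\to\infty}\bar\C_{n,T}(0)\ge\mu^{3/5},\qquad
\liminf_{n,T\to\infty}\frac{\bar\C_{n,T}(1)}{\bar\C_{n,T}(0)}\ge\cos(2\pi\tau)-\eps.
\]
\item[(ii)] Let $\boldsymbol\mu$ be a stationary ergodic sequence in $[\mu,K\mu]$, for instance constant or i.i.d. There is a deterministic bounded $1$-periodic function $r\ge0$ with
\begin{equation}\label{lock}
\int_0^1r(s)\,ds\ge\mu^{3/5},\qquad
\Big|\int_0^1e^{2\pi\ii s}r(s)\,ds\Big|\ge\big(\cos(2\pi\tau)-\eps\big)\int_0^1r(s)\,ds,
\end{equation}
and, for almost every $\boldsymbol\mu$, a solution of minimal period $1$ such that almost surely
\[
\frac1{2n+1}\sum_{|i|\le n}Z^i_t\underset{n\to\infty}{\longrightarrow}\int_0^tr(s)\,ds\qquad\text{for all }t\ge0.
\]
\end{itemize}
\end{theorem}

The bounds in (i) do not depend on $B$ or $\ell$, so they express long-range order in both space and time. When $\tau=0$, the locking becomes perfect as $\mu\to\infty$. For constant baselines and the empty history, $\bar\C_{n,T}=\C_{B,\ell,T}$ and no spatial average is needed. Together, the two theorems show that a non-stationary periodic solution exists for some constant baseline if and only if $\alpha<1$.

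\begin{remark}
Some lower bound on the baselines is necessary. Let $I=\int\phi$. For two solutions driven by the same Poisson measures, $\Delta(t)=\sup_i\E|\lambda^i_t-\tilde\lambda^i_t|$ satisfies $\Delta(t)\le\mu^*I\sup_{[t-1,t]}\Delta$ for $t\ge1$. Hence, if $\mu^*I<1$, the history is forgotten and there is only one solution on $\R$ in law, for every $\alpha$.
\end{remark}

\begin{remark}
The exponential response and the symmetry of $\phi$ are essential to our method. We do not prove uniqueness at $\alpha=1$. Theorem~\ref{thm:slow}(i) does not assert that the common phase converges as $t\to\infty$.
\end{remark}

\section{Proof of the Gibbs description: Theorem~\ref{thm:gibbs}}\label{sec:gibbs}

From now on $\Lambda$ is a finite interval of $\Z$, and $a_i^\Lambda=\sum_{j\notin\Lambda}A(i,j)\le1$. For $i\in\Lambda$ we have $a^\Lambda_i\le C\operatorname{dist}(i,\Lambda^c)^{-\alpha}$. Hence, as $|\Lambda|\to\infty$,
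\begin{equation}\label{boundary}
\sum_{i\in\Lambda}a^\Lambda_i=o(|\Lambda|),\qquad
\sum_{i\in\Lambda}(a^\Lambda_i)^2=O(1)\ \text{ if }\alpha>\tfrac12,\qquad
\sum_{i\in\Lambda}a^\Lambda_i=O(1)\ \text{ if }\alpha>1.
\end{equation}
Densities of finite point processes are Janossy densities. Recall that a process on $\Lambda\times(0,t]$ with bounded intensity $l$ in its own filtration has density
\begin{equation}\label{lik}
u\longmapsto\prod_{x\in u}l(x)\,\exp\Big(-\int_{\Lambda\times(0,t]}l(x)\,dx\Big),
\end{equation}
where $l$ is evaluated along $u$ \cite[Sections 7.2--7.3]{DVJ}.

\begin{proof}[Proof of (i)]
By the Markov property it is enough to treat $t\in(0,1]$. We first freeze the configuration outside $\Lambda$, and let only the sites of $\Lambda$ evolve.

Write $X_0=u+w$, where $u$ is the part in $\Lambda\times(0,t]$. Given $w$, the density of $u$ is proportional to the function $g$ determined by
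\[
g(\emptyset)=1,\qquad g(u+\delta_x)=g(u)\,\lambda(x\,|\,u+w).
\]
It is positive for almost every $w$, by \eqref{moments}. The frozen dynamics keeps $w$ and replaces $u$ by the new spikes $u'$. Put
\[
u_s=u'|_{(0,s)}+u|_{(s,t]},\qquad l(i,s)=\lambda\big((i,s)\,\big|\,u_s+w\big),
\]
\[
k(u,u')=e^{-\int l}\prod_{x\in u'}l(x),\qquad k^*(u',u)=e^{-\int l}\prod_{x\in u}l(x).
\]
By \eqref{lik}, $k(u,\cdot)$ is the conditional density of $u'$. By \eqref{lik} with time reversed, $k^*(u',\cdot)$ is also a probability density.

As $s$ increases, $g(u_s)$ is multiplied by $l(x)$ at each $x\in u'$, and divided by $l(x)$ at each $x\in u$. Therefore
\[
g(u)\,k(u,u')=g(u')\,k^*(u',u)
\]
for almost all $(u,u')$. Integrating in $u$ shows that $u'+w$ has law $\nu$.

We now let $\Lambda\uparrow\Z$. In both the frozen and the true dynamics, the input received by $i\in\Lambda$ from outside $\Lambda$ has mean at most $Ca^\Lambda_i$. By Lemma~\ref{lem:wp}, the two agree on any fixed finite set of sites with probability tending to $1$. So $X_t$ has law $\nu$.

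Finally, the history seen from time $t$ is $X_t$ rotated by $-t$. With the Markov property, this gives the remaining assertions.
\end{proof}

\begin{proof}[Proof of (ii)]
We work conditionally on the baselines. Let $\F_J$ be the $\sigma$-field generated by the spikes with times in $J$, and let $\F^\Lambda_J$ be the one generated by those whose site is also in $\Lambda$.

\medskip\noindent\emph{Step 1: the reversed intensity.}
With the martingale $\mathcal E^{i,s}$ of Lemma~\ref{lem:palm}, define
\[
b^i_s=\E\big[\lambda^i_s\,\mathcal E^{i,s}_{s+1}\,\big|\,\F_{(s,\infty)}\big].
\]
Both $b^i_s$ and $\lambda^i_s$ are at most $M=\mu^*\exp(\mu^*\|\phi\|_\infty)$. By the Markov property, $b^i_s$ depends only on the spikes in $(s,s+1)$. By stationarity we may take it to be a fixed measurable function of these spikes, shifted by $-s$. Whenever $G_s\ge0$ is a measurable function of $s$ and of the spikes after $s$, formula \eqref{palm} gives
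\[
\E\int G_s\,Z^i(ds)=\E\int G_s\,b^i_s\,ds.
\]
Thus $b$ is the intensity of the time-reversed process. Steps 2 and 3 show that
\begin{equation}\label{balance}
b^i_s=\lambda^i_{s+1}\quad\text{almost surely}.
\end{equation}

\medskip\noindent\emph{Step 2: three identities.}
For $i\in\Lambda$ and $t>0$, let
\[
f_i(t)=\E\big[\lambda^i_1\,\big|\,\F^\Lambda_{(1-t,1)}\big],\qquad g_i(t)=\E\big[b^i_0\,\big|\,\F^\Lambda_{(0,t)}\big].
\]
Write $f_i=f_i(1)$, $g_i=g_i(1)$ and $\psi(x)=x\log x-x$.

Consider the spikes in $\Lambda\times(0,t)$. Their intensity in their own filtration is the conditional expectation of $\lambda$, and their reversed intensity is that of $b$. We compute the mean logarithm of their density from \eqref{lik}, once forward and once backward in time. By stationarity, this gives
\[
\sum_{i\in\Lambda}\int_0^t\E\psi(f_i(s))\,ds=\sum_{i\in\Lambda}\int_0^t\E\psi(g_i(s))\,ds\qquad\text{for all }t>0.
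\]
The integrands are left-continuous, by bounded martingale convergence. Hence
\begin{equation}\label{id1}
\sum_{i\in\Lambda}\E\psi(f_i)=\sum_{i\in\Lambda}\E\psi(g_i).
\end{equation}

Next, let $U_i=\sum_{j\in\Lambda}A(i,j)\int_{(0,1)}\phi(s)Z^j(ds)$. We claim that
\begin{equation}\label{id2}
\E f_i=\E g_i,\qquad \sum_{i\in\Lambda}\E[f_iU_i]=\sum_{i\in\Lambda}\E[g_iU_i].
\end{equation}
Both sides of the first identity equal the firing rate of $i$. For the second, consider the mean per unit time of the sum of $A(i,j)\phi(t-s)$ over pairs of spikes $(j,s),(i,t)$ in $\Lambda$ with $s<t$. Assigning each pair to its earlier spike gives the right-hand side. Assigning it to its later spike gives the left-hand side, because $\phi(1-s)=\phi(s)$.

\medskip\noindent\emph{Step 3: proof of \eqref{balance}.}
Write $\lambda^i_1=\mu_ie^{-U_i-R_i}$, where $R_i\ge0$ is the input from outside $\Lambda$. Domination by Poisson processes gives $\|R_i\|_2\le Ca_i^\Lambda$. By Jensen's inequality,
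\[
\log f_i=\log\mu_i-U_i-D_i,\qquad\text{where }0\le D_i\le\E\big[R_i\,\big|\,\F^\Lambda_{(0,1)}\big].
\]
Since $\psi''\ge1/M$ on $(0,M]$,
\[
\psi(g_i)-\psi(f_i)-(g_i-f_i)\log f_i\ge\frac{(g_i-f_i)^2}{2M}.
\]
Set $\eta_i^\Lambda=\|f_i-g_i\|_2$. We take expectations, sum over $i$, and use \eqref{id1} and \eqref{id2}. This yields
\begin{equation}\label{flux}
\sum_{i\in\Lambda}(\eta^\Lambda_i)^2\le2M\sum_{i\in\Lambda}\E[(g_i-f_i)D_i]\le C\sum_{i\in\Lambda}a_i^\Lambda\eta^\Lambda_i,
\end{equation}
where $C$ depends only on $\mu^*$ and $\phi$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{flux2}
\sum_{i\in\Lambda}(\eta^\Lambda_i)^2\le C^2\sum_{i\in\Lambda}(a^\Lambda_i)^2.
\end{equation}
Moreover, $\eta^\Lambda_i$ increases to $\eta_i=\|\lambda^i_1-b^i_0\|_2$ as $\Lambda\uparrow\Z$.

Suppose that $\alpha>1/2$. Then $\eta\in\ell^2(\Z)$, by \eqref{boundary} and \eqref{flux2}. The vectors $(a_i^\Lambda\mathbf 1_{i\in\Lambda})_i$ are bounded in $\ell^2$ and tend to $0$ pointwise, hence weakly. So the right-hand side of \eqref{flux}, which is at most $C\sum_{i\in\Lambda}a^\Lambda_i\eta_i$, tends to $0$. Thus $\eta=0$.

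Suppose instead that the solution is homogeneous. Averaging \eqref{flux2} over the baselines gives, for each fixed $m$,
\[
(|\Lambda|-2m)\,\E\big[(\eta_0^{[-m,m]})^2\big]=o(|\Lambda|).
\]
Again $\eta=0$, almost surely. This proves \eqref{balance} in both cases.

\medskip\noindent\emph{Step 4: the Gibbs property.}
By \eqref{palm} and the martingale property of $\mathcal E^{i,s}$,
\begin{equation}\label{campbell}
\E\sum_{x\in X_1}G(x,X_1-\delta_x)=\sum_i\int_0^1\E\big[G((i,s),X_1)\,\lambda^i_s\,\mathcal E^{i,s}_1\big]\,ds.
\end{equation}
Fix $x=(i,s)$, and let $w_j(t)=A(i,j)V(t-s)$. This function is $1$-periodic, and equals $A(i,j)\phi(|t-s|)$ for $|t-s|\le1$. Hence
\begin{align*}
\lambda^i_s\,\mathcal E^{i,s}_1
&=\mu_i\exp\Big(-\sum_j\int_{(s-1,1]}w_j\,dZ^j+\sum_j\int_s^1(1-e^{-w_j(t)})\lambda^j_t\,dt\Big)\\
&=\lambda(x\,|\,X_1)\exp\Big(-\sum_j\int_{(s-1,0]}w_j\,dZ^j+\sum_j\int_{s-1}^0(1-e^{-w_j(t)})\,b^j_t\,dt\Big),
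\end{align*}
where the second line uses \eqref{balance}. The last factor is the exponential martingale \eqref{expmart} of the reversed process, run from time $0$ down to $s-1$. Its conditional mean given $\F_{(0,\infty)}$ is $1$. So \eqref{campbell} is equation \eqref{gnz} for the law of $X_1$, which is also the law of $X_0$.
\end{proof}

\section{Proof for fast decay: Theorem~\ref{thm:fast}}\label{sec:fast}

We need two lemmas. The first adapts the arguments of \cite{Pfister,ISV,BLP}. Relative entropy is denoted by $\Ent$.

\begin{lemma}\label{lem:mw}
If $\alpha\ge1$, every Gibbs measure is rotation invariant. If $\alpha>1$, there is at most one Gibbs measure.
\end{lemma}

\begin{proof}
Let $\nu$ be Gibbs. For $u:\Z\to\R$ with finite support, let $\Theta_u$ rotate the points at each site $i$ by $u_i$. By \eqref{dlr}, the image $\nu_u$ of $\nu$ under $\Theta_{-u}$ has density $e^{-\Delta_u}$ with respect to $\nu$, where
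\[
\Delta_u(\omega)=\sum_{\{x,y\}\subset\omega}\big(v(\Theta_ux,\Theta_uy)-v(x,y)\big).
\]
This sum converges absolutely in $L^1(\nu)$, by \eqref{moments}. We have $V(s+h)+V(s-h)-2V(s)\le\|\phi''\|_\infty h^2$, so
\begin{equation}\label{wave}
\Ent(\nu|\nu_u)+\Ent(\nu|\nu_{-u})=\nu(\Delta_u+\Delta_{-u})\le\|\phi''\|_\infty(\mu^*)^2\sum_{i<j}A(i,j)(u_i-u_j)^2.
\end{equation}

For $\alpha\ge1$ we have $\sum_jA(0,j)(1-\cos jk)\le C|k|$. The walk with kernel $A$ is therefore recurrent, by the Chung--Fuchs criterion. Consequently finite sets have zero capacity \cite[Chapter 2]{LP}: the last sum in \eqref{wave} can be made arbitrarily small, with $u$ equal to a given angle on a given finite set. By Pinsker's inequality, all finite-volume marginals of $\nu$ are rotation invariant.

Now let $\alpha>1$, and suppose that there are two distinct extremal Gibbs measures $\nu,\nu'$. They are mutually singular. So for each $\delta>0$ there is an event $E$, depending on a finite interval $\Lambda$, with $\nu(E)\le\delta$ and $\nu'(E^c)\le\delta$. One of $E,E^c$ has probability at least $1/2$ under the free measure $\gamma_\Lambda$ of Appendix~\ref{app:gibbs}. Hence
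\[
\max\big(\Ent(\gamma_\Lambda|\nu_\Lambda),\Ent(\gamma_\Lambda|\nu'_\Lambda)\big)\ge\tfrac12\log(1/\delta)-\log2.
\]
For small $\delta$, this contradicts Lemma~\ref{lem:ent} and \eqref{boundary}.
\end{proof}

\begin{lemma}\label{lem:mix}
Let $\nu$ be an extremal Gibbs measure, let $f\in L^2(\nu)$ with $\nu(f)=0$, and let $|z|=1$. Then $n^{-1}\sum_{k=0}^{n-1}z^kf(X_k)\to0$ in $L^2(\PP_\nu)$.
\end{lemma}

\begin{proof}
The kernel $P$ of the Markov chain $(X_k)$ is a contraction of $L^2(\nu)$. Suppose that $zPg=g$. Expanding the square gives $\E|zg(X_1)-g(X_0)|^2=0$. So, for a Borel set $S\subset\mathbb C$, the event $\{g\in S\}$ coincides $\nu$-almost surely with
\[
\{\omega:P(\omega,\{zg\in S\})=1\}.
\]
By Lemma~\ref{lem:palm}, this set is unchanged by adding or removing a point, so it is a tail event. Since $\nu$ is tail trivial, $g$ is constant.

The mean ergodic theorem for $zP$ now gives $\|\sum_{k<m}z^kP^kf\|_2=o(m)$. Therefore
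\[
\E\Big|\sum_{k<n}z^kf(X_k)\Big|^2\le2\sum_{m=1}^n\Big|\Big\langle\sum_{k<m}z^kP^kf,f\Big\rangle\Big|=o(n^2).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fast}]
By Theorem~\ref{thm:gibbs}, every stationary solution is a mixture of laws $\PP_\nu$ with $\nu$ extremal. By Lemma~\ref{lem:mw}, each of these laws is itself stationary.

\medskip
(i) Let $F_t=\exp(-\sum_j\int u_j(s-t)Z^j(ds))$, where the $u_j\ge0$ are continuous, compactly supported in $(-1,0)$, and zero for all but finitely many $j$. Then $F_0$ is a function of $X_0$. Let $\nu$ be extremal. Under $\PP_\nu$, the law of the sequence $(F_{t+k})_{k\ge0}$ does not depend on $t$. We apply Lemma~\ref{lem:mix} to the centered sequence and integrate over $t\in[0,1]$. For $\xi\ne0$, this gives
\begin{equation}\label{noatom}
\E\Big|\frac1n\int_0^ne^{2\pi\ii\xi t}F_t\,dt\Big|\underset{n\to\infty}{\longrightarrow}0.
\end{equation}
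By dominated convergence, \eqref{noatom} holds for every stationary solution.

Now take a $p$-periodic solution, and let $g(t)=\E F_t$. A time shift that is uniform on $[0,p]$ makes the solution stationary. For this shifted solution and $\xi\in p^{-1}\Z\setminus\{0\}$, the left-hand side of \eqref{noatom} is at least
\[
\frac1p\int_0^p\Big|\frac1n\int_0^ne^{2\pi\ii\xi t}g(t+s)\,dt\Big|\,ds\underset{n\to\infty}{\longrightarrow}\Big|\frac1p\int_0^pe^{2\pi\ii\xi t}g(t)\,dt\Big|.
\]
So the continuous function $g$ is constant. Hence the law of the history seen from time $t$ does not depend on $t$, and the solution is stationary.

\medskip
(ii) For a stationary solution with law $Q$, let $c_\ell(Q)$ be the expectation in \eqref{coh}, which does not depend on $t$. We apply Lemma~\ref{lem:mix} with $z=e^{2\pi\ii\xi}$ to the centered version of $\sum_{(j,s)\in\omega,\,j\in B}e^{2\pi\ii\xi s}$. The mean contributes a multiple of $\ell^{-1}\int_0^\ell e^{2\pi\ii\xi s}ds$, which tends to $0$. So $c_\ell(\PP_\nu)\to0$ for extremal $\nu$, and then $c_\ell(Q)\to0$ for every $Q$.

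By Lemma~\ref{lem:compact}, $\limsup_T\C_{B,\ell,T}(\xi)=c_\ell(Q_\ell)$ for some stationary $Q_\ell$. Cutting $(0,\ell]$ into pieces of length $m$ gives
\[
c_\ell(Q_\ell)\le c_m(Q_\ell)+\mu^*m/\ell.
\]
Every subsequence of $(Q_\ell)$ has a further subsequence converging to a stationary $Q$. Along it, $\limsup c_\ell(Q_\ell)\le\inf_mc_m(Q)=0$.

\medskip
(iii) A stationary solution exists by Lemma~\ref{lem:compact}, so a Gibbs measure $\nu$ exists. By Lemma~\ref{lem:mw} it is unique, hence extremal, and $\PP_\nu$ is the only stationary solution. For any history,
\[
\E\Big|\frac{Z^i_T}T-\nu(N_i)\Big|\le\frac1T\int_0^T\E\Big|\frac{Z^i((t,t+\ell])}\ell-\nu(N_i)\Big|\,dt+\frac{2\mu^*\ell}T.
\]
By Lemma~\ref{lem:compact}, the right-hand side converges as $T\to\infty$ to the mean of $|Z^i_\ell/\ell-\nu(N_i)|$ under $\PP_\nu$. This tends to $0$ as $\ell\to\infty$, by Lemma~\ref{lem:mix} with $z=1$.
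\end{proof}

\section{Proof for slow decay: Theorem~\ref{thm:slow}}\label{sec:slow}

In this section $\alpha<1$, the baselines lie in $[\mu,K\mu]$, and $\mu^*=K\mu$. The constants $c,C$ do not depend on $\mu$ or on the baselines. We write $N_B(J)$ for the number of points in $B\times J$, and $N_B=N_B(\T)$.

The proof compares two estimates. A Gibbs measure has at least $\mu^{3/5}$ points per site. Two separated arcs, however, cannot both carry more than $C\sqrt\mu\log\mu$ points per site.

\begin{lemma}\label{lem:density}
For $\mu$ large, every Gibbs measure satisfies $\liminf_{|\Lambda|\to\infty}\nu(N_\Lambda)/|\Lambda|\ge\mu^{3/5}$.
\end{lemma}

\begin{proof}
Restrict the partition function $\Xi_\Lambda$ of $\gamma_\Lambda$ to configurations in $\Lambda\times(0,w]$. We have $V(s)\le\|\phi''\|_\infty s^2/2$. Jensen's inequality for the Poisson process with rates $\mu_i$ on this set therefore gives
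\[
\log\Xi_\Lambda\ge|\Lambda|\Big(\mu w-\tfrac14\|\phi''\|_\infty(K\mu w)^2w^2\Big).
\]
With $w=(\|\phi''\|_\infty K^2\mu)^{-1/3}$, we get $\log\Xi_\Lambda\ge c\mu^{2/3}|\Lambda|$.

Since $v\ge0$, we also have $\gamma_\Lambda(\mu^{-N_\Lambda})\le e^{K|\Lambda|}/\Xi_\Lambda$. The entropy inequality \eqref{entineq} yields
\[
\nu(N_\Lambda)\log\mu\ge(c\mu^{2/3}-K)|\Lambda|-\Ent(\nu_\Lambda|\gamma_\Lambda).
\]
The last term is $o(|\Lambda|)$, by Lemma~\ref{lem:ent} and \eqref{boundary}.
\end{proof}

The next lemma is where $\alpha<1$ is used. It holds for an arbitrary placement of the vertices, which is what allows us to apply it under a Gibbs measure.

\begin{lemma}\label{lem:perc}
Let $\kappa>0$, let $D\ge2$ be an integer, and let $B$ be an interval made of $2^m$ consecutive cells of length $D$. Place $n_i$ vertices at each $i\in B$. Join vertices at sites $i\ne j$ independently, with probability at least $1-\exp(-\kappa|i-j|^{-1-\alpha})$. Let $Y$ be the number of vertices outside a largest cluster. Then
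\[
\E Y\le4\sum_{\text{cells }S}\max_{i\in S}n_i+C\,|B|\,D\log D,
\]
where $C$ depends only on $\kappa$ and $\alpha$.
\end{lemma}

\begin{proof}
\emph{One cell.} Let $n=\sum_in_i$, $n^*=\max_in_i$ and $q=\kappa D^{-2}$. If $n\le4n^*$, then $Y\le4n^*$. If $qn<4\log n$, then $Y\le n\le CD^2\log D$. Suppose that neither holds.

There is a union of clusters $W$ with $Y/4\le|W|\le n/2$. Indeed, if a largest cluster has at least $n/2$ vertices, take its complement. If it has between $n/4$ and $n/2$, take that cluster. Otherwise, add clusters until their total size first reaches $n/4$.

Consider a fixed set of $k\le n/2$ vertices. Each of them has at least $n/2-n^*\ge n/4$ possible edges to the complement. So the set is a union of clusters with probability at most $z^k$, where $z=e^{-qn/4}\le1/n$. Hence
\[
\E Y\le4\sum_kk\binom nkz^k=4nz(1+z)^{n-1}\le4e.
\]
In all cases, $\E Y\le4n^*+CD^2\log D$ for a single cell.

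\emph{Doubling.} Consider a dyadic union of cells, of length $L$. Let $Y',Y''$ be the variables of its two halves, defined with internal edges only, and let $a\le b$ be the sizes of their largest clusters. Then $Y\le Y'+Y''$ if these two clusters are joined by an edge, and $Y\le Y'+Y''+a$ otherwise. Given the internal edges, the mean of the extra term is at most
\[
a\exp(-\kappa a^2L^{-1-\alpha})\le\kappa^{-1/2}L^{(1+\alpha)/2}.
\]
There are $|B|/L$ such unions for each $L=2^kD$. Their total contribution is at most
\[
\kappa^{-1/2}|B|\sum_{k\ge1}(2^kD)^{-(1-\alpha)/2}\le C|B|.
\]
Adding the contributions of the $|B|/D$ cells proves the lemma.
\end{proof}

\begin{lemma}\label{lem:arcs}
Let $0<h<\delta\le1/2$ with $V(h)<V(\delta)$. Let $J,J'\subset\T$ be arcs of length $h$ at distance at least $\delta$. For $\mu\ge2$ and $m\ge0$, set
\[
D=\lceil\sqrt\mu\,\rceil,\qquad L=2^mD,\qquad B_k=\{(k-1)L+1,\dots,kL\}.
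\]
Then every Gibbs measure satisfies
\[
\limsup_{n\to\infty}\frac1n\sum_{k=1}^n\nu\big(N_{B_k}(J)\wedge N_{B_k}(J')\big)\le CL\sqrt\mu\log\mu,
\]
where $C$ depends only on $\alpha,\phi,K,h,\delta$.
\end{lemma}

\begin{proof}
We first work under $\gamma_\Lambda$, with $\Lambda=B_1\cup\dots\cup B_n$. Let $R$ be the reflection of $\T$ that exchanges $J$ and $J'$. Its two fixed points cut $\T$ into two half-circles; let $\T_+$ be the one containing $J$. Each point of the configuration is $(i,s)$ or $(i,Rs)$ for some $s\in\T_+$. We call $(i,s)$ its folded position, and give it the sign $\sigma=+1$ or $\sigma=-1$ respectively.

Given the folded configuration, the law of the signs is proportional to $\exp(\sum_{\{x,y\}}\beta_{xy}\sigma_x\sigma_y)$. For folded positions $x=(i,s)$ and $y=(j,t)$, the coupling is
\[
\beta_{xy}=\tfrac12A(i,j)\big(V(s-Rt)-V(s-t)\big).
\]
It is non-negative, since $s$ is at least as close to $t$ as to $Rt$. If $s,t\in J$ and $i\ne j$, then
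\[
\beta_{xy}\ge\kappa|i-j|^{-1-\alpha},\qquad\text{where }\kappa=\tfrac12c(\alpha)\big(V(\delta)-V(h)\big)>0.
\]

We use the Edwards--Sokal coupling of this ferromagnetic Ising model \cite[Chapters 1 and 3]{Grimmett}. The signs are constant on the clusters of a random-cluster configuration with cluster weight $2$ and edge parameters $p_{xy}=1-e^{-2\beta_{xy}}$. Given all the other edges, $xy$ is open with probability at least
\[
\frac{p_{xy}}{2-p_{xy}}=\tanh\beta_{xy}\ge1-e^{-\beta_{xy}}.
\]
So the configuration can be coupled to contain an independent percolation with parameters $1-e^{-\beta_{xy}}$.

Restrict this percolation to the folded points in $B_k\times J$, and let $Y_k$ be the number of these points outside a largest cluster. All the points of that cluster have the same sign, so
\[
M_k:=N_{B_k}(J)\wedge N_{B_k}(J')\le Y_k.
\]
Given the folded configuration, the $Y_k$ are independent and $0\le Y_k\le N_{B_k}$. By Lemma~\ref{lem:perc}, the conditional mean of $Y_k$ is at most
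\[
y_k=4\sum_{\text{cells }S\subset B_k}\max_{i\in S}N_i+CLD\log D.
\]
Both $y_k$ and $N_{B_k}$ are functions of the folded configuration. Hoeffding's lemma thus gives, for every $\theta>0$,
\[
\gamma_\Lambda\Big(\exp\sum_{k=1}^n\big(\theta M_k-\theta y_k-\tfrac18\theta^2N_{B_k}^2\big)\Big)\le1.
\]
By \eqref{entineq},
\[
\frac1n\sum_{k=1}^n\nu(M_k)\le\frac1n\sum_{k=1}^n\Big(\nu(y_k)+\frac\theta8\,\nu(N_{B_k}^2)\Big)+\frac{\Ent(\nu_\Lambda|\gamma_\Lambda)}{\theta n}.
\]
The last term vanishes as $n\to\infty$, by Lemma~\ref{lem:ent} and \eqref{boundary}. By \eqref{moments}, $\nu(N_{B_k}^2)$ is bounded in $k$, so we may then let $\theta\to0$.

Finally, by Jensen's inequality and \eqref{moments},
\[
\nu\big(\max_{i\in S}N_i\big)\le\log\sum_{i\in S}\nu(e^{N_i})\le\log D+2K\mu.
\]
There are $L/D$ cells in $B_k$, so $\nu(y_k)\le CL\sqrt\mu\log\mu$.
\end{proof}

We call \emph{state} a shift-invariant law of $(\boldsymbol\mu,\omega)\in[\mu,K\mu]^\Z\times\Omega$ under which $\omega$ is Gibbs given $\boldsymbol\mu$. By \eqref{gnz}, the mean measure of the points at site $0$ has a density $r\le K\mu$ on $\T$. We call $r$ the \emph{profile} of the state.

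\begin{lemma}\label{lem:profile}
For $\mu$ large, depending only on $\alpha,\phi,K,\eps$, the profile of every ergodic state satisfies \eqref{lock}.
\end{lemma}

\begin{proof}
Write $r(J)=\int_Jr$. Averaging Lemma~\ref{lem:density} over the baselines gives $r(\T)\ge\mu^{3/5}$.

Choose $\delta>\tau$, and then $h<\delta$ with $1/h$ an integer, so that
\[
V(h)<V(\delta),\qquad\delta+2h\le\tfrac14,\qquad\cos\big(2\pi(\delta+2h)\big)\ge\cos(2\pi\tau)-\eps/2.
\]
Let $J,J'$ be as in Lemma~\ref{lem:arcs}. We average that lemma over the baselines; the quantities involved are bounded by $K\mu L$. By shift invariance,
\[
L^{-1}\,\E\big[N_{B_1}(J)\wedge N_{B_1}(J')\big]\le C\sqrt\mu\log\mu.
\]
As $m\to\infty$, the $L^1$ ergodic theorem turns this into $r(J)\wedge r(J')\le C\sqrt\mu\log\mu$.

Divide $\T$ into $1/h$ arcs of length $h$. Let $J_*$ be one of largest mass, and let $s_*$ be its center. The arcs at distance at least $\delta$ from $J_*$ have total mass at most $Ch^{-1}\sqrt\mu\log\mu$. For $\mu$ large, this is at most $\eps\,r(\T)/4$. All the other arcs lie within $\delta+2h$ of $s_*$. Therefore
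\[
\Big|\int_\T e^{2\pi\ii s}r(s)\,ds\Big|\ge\int_\T\cos\big(2\pi(s-s_*)\big)r(s)\,ds\ge\Big(\cos\big(2\pi(\delta+2h)\big)-\frac\eps2\Big)r(\T).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:slow}]
Suppose first that the law of $(\boldsymbol\mu,X_0)$ is an ergodic state, with profile $r$ extended periodically. By Theorem~\ref{thm:gibbs}(i), each $(\boldsymbol\mu,X_k)$ has this same law. So every $Z^j$ has mean measure $r(s)\,ds$, and for all $B$ and $\ell$,
\begin{equation}\label{jensen}
\E\bigg|\frac1{|B|\ell}\sum_{j\in B}\int_{(0,\ell]}e^{2\pi\ii s}Z^j(ds)\bigg|\ge\Big|\int_0^1e^{2\pi\ii s}r(s)\,ds\Big|,\qquad
\frac1{|B|\ell}\sum_{j\in B}\E Z^j_\ell=\int_0^1r(s)\,ds.
\end{equation}

\medskip
(i) Take any sequence with $n,T\to\infty$. By Lemma~\ref{lem:compact}, along a subsequence, $\bar\C_{n,T}(0)$ and $\bar\C_{n,T}(1)$ converge to the corresponding expectations for a homogeneous stationary solution. By Theorem~\ref{thm:gibbs}(ii), the law of $(\boldsymbol\mu,X_0)$ for this solution is a state. By Lemma~\ref{lem:erg}, it is a mixture of ergodic states. Integrating \eqref{jensen} and \eqref{lock} over the mixture gives both bounds.

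\medskip
(ii) Start from the empty history, with the given random baselines. A limit of time averages is a homogeneous stationary solution, so it provides a state with the prescribed law of $\boldsymbol\mu$. Since this law is ergodic, almost every ergodic component of the state has the same law of $\boldsymbol\mu$. Choose such a component that is itself a state. Its profile $r$ satisfies \eqref{lock}.

For almost every $\boldsymbol\mu$, Theorem~\ref{thm:gibbs}(i) turns the conditional law of $\omega$ into a $1$-periodic solution. The spatial ergodic theorem, applied to each $X_k$, gives the stated convergence for rational $t$. Monotonicity in $t$ extends it to all $t\ge0$.

If this solution is also $p$-periodic, then $r(\cdot+p)=r$ almost everywhere. The first Fourier coefficient of $r$ is non-zero, so $p$ is an integer.
\end{proof}

\appendix

\section{Gibbs measures}\label{app:gibbs}

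The \emph{free measure} $\gamma_\Lambda$ is the law on configurations in $\Lambda\times\T$ with density
\[
\frac1{\Xi_\Lambda}\prod_{i\in\Lambda}\mu_i^{N_i}\,\exp\Big(-\sum_{\{x,y\}\subset\omega}v(x,y)\Big).
\]
By \cite{NZ}, equation \eqref{gnz} is equivalent to the following property for all $\Lambda$. Given the configuration $\zeta$ outside $\Lambda$, the configuration in $\Lambda$ has law
\begin{equation}\label{dlr}
\gamma_\Lambda^\zeta=\frac{e^{-W_\zeta}}{\gamma_\Lambda(e^{-W_\zeta})}\,\gamma_\Lambda,\qquad W_\zeta(\omega)=\sum_{x\in\omega,\,y\in\zeta}v(x,y)\ge0.
\end{equation}
We use the following standard facts \cite[Theorems 7.7 and 7.26]{Georgii}. Every Gibbs measure is a mixture of extremal ones. Extremal Gibbs measures are tail trivial and mutually singular.

Iterating \eqref{gnz} shows that the correlation functions of order $k$ are at most $(\mu^*)^k$. In particular,
\begin{equation}\label{moments}
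\nu(N_i)\le\mu^*,\qquad\nu(N_iN_j)\le(\mu^*)^2\ \ (i\ne j),\qquad\nu(e^{N_i})\le e^{(e-1)\mu^*}.
\end{equation}
The same bounds hold for $\gamma_\Lambda$. We also recall the entropy inequality: for probabilities $\nu,\gamma$ and $F\in L^1(\nu)$,
\begin{equation}\label{entineq}
\nu(F)\le\Ent(\nu|\gamma)+\log\gamma(e^F).
\end{equation}

\begin{lemma}\label{lem:ent}
Let $\nu_\Lambda$ be the marginal in $\Lambda$ of a Gibbs measure. Then $\Ent(\nu_\Lambda|\gamma_\Lambda)$ and $\Ent(\gamma_\Lambda|\nu_\Lambda)$ are both at most $(\mu^*)^2\|\phi\|_\infty\sum_{i\in\Lambda}a_i^\Lambda$.
\end{lemma}

\begin{proof}
Since $W_\zeta\ge0$, Jensen's inequality gives
\[
\Ent(\gamma^\zeta_\Lambda|\gamma_\Lambda)\le-\log\gamma_\Lambda(e^{-W_\zeta})\le\gamma_\Lambda(W_\zeta).
\]
In the other direction,
\[
\Ent(\gamma_\Lambda|\gamma^\zeta_\Lambda)=\gamma_\Lambda(W_\zeta)+\log\gamma_\Lambda(e^{-W_\zeta})\le\gamma_\Lambda(W_\zeta).
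\]
We integrate over $\zeta$, using the convexity of $\Ent$ in each argument and \eqref{moments}.
\end{proof}

\begin{lemma}\label{lem:erg}
Almost every ergodic component of a state is a state.
\end{lemma}

\begin{proof}
We follow \cite[Chapter 14]{Georgii}. A shift-invariant law is a state exactly when \eqref{gnz} holds in the mean for all $G$ depending also on $\boldsymbol\mu$. Let $E$ be a shift-invariant event. For each $k$, approximate it within $2^{-k}$ in probability by a local event, and shift that event outside $[-k,k]$. The limit superior of these events equals $E$ almost surely, and is unchanged by adding a point. We may therefore multiply $G$ by its indicator. So \eqref{gnz} holds conditionally on the invariant $\sigma$-field. It remains to let $G$ run through a countable determining family.
\end{proof}

\section{Technical lemmas}\label{app:tech}

Let $\Pi^i$, $i\in\Z$, be independent Poisson measures with intensity $dt\,dz$. After any given time, a solution can be represented on an enlarged space as
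\begin{equation}\label{sde}
Z^i(dt)=\int_0^\infty\mathbf 1_{\{z\le\lambda^i_t\}}\,\Pi^i(dt,dz);
\end{equation}
see \cite{BM} and \cite[Proposition 3]{DFH}. In particular, it is dominated by independent Poisson processes of rate $\mu^*$.

\begin{lemma}\label{lem:wp}
For every history, \eqref{sde} has a pathwise unique solution. Hence solutions are unique in law, and the future after time $t$ depends on the past only through $X_t$.

Let $(\tilde Z^i)_{i\in\Lambda}$ solve the same equations, with the same history and Poisson measures, except that the input from outside $\Lambda$ is replaced by another non-negative predictable term. Suppose that, at each $i\in\Lambda$, both versions of this input have mean at most $Ca^\Lambda_i$. Then, for all $i$ and $t$,
\[
\PP\big(\tilde Z^i\ne Z^i\text{ on }(0,t]\big)\longrightarrow0\qquad\text{as }\Lambda\uparrow\Z.
\]
\end{lemma}

\begin{proof}
Let $\delta_i(t)=\E|Z^i-\tilde Z^i|((0,t])\le\mu^*t$. Since $e^{-x}$ is $1$-Lipschitz on $[0,\infty)$,
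\[
\delta_i(t)\le C\int_0^t\Big(\sum_{j\in\Lambda}A(i,j)\delta_j(s)+a^\Lambda_i\Big)ds.
\]
Iteration gives $\delta_i(t)\le\sum_{n\ge1}\frac{(Ct)^n}{n!}(A^{n-1}a^\Lambda)_i$. This tends to $0$ by dominated convergence.

The history only replaces $\mu_i$ by a function of time with values in $[0,\mu^*]$. So the same estimate, on all of $\Z$ and without the term $a^\Lambda_i$, gives pathwise uniqueness and the convergence of the Picard iteration, as in \cite[Theorem 6]{DFH}.
\end{proof}

We next recall Girsanov's theorem for point processes \cite[Chapters VI and VIII]{Bremaud}. Let the $Z^j$ have no common points and have uniformly bounded intensities $l^j$ in some filtration. Let $w_j\ge0$ be deterministic functions with $\sum_j\|w_j\|_\infty<\infty$, and set
\begin{equation}\label{expmart}
\mathcal E_t=\exp\Big(-\sum_j\int_{(s,t]}w_j\,dZ^j+\sum_j\int_s^t(1-e^{-w_j(u)})\,l^j_u\,du\Big),\qquad t\ge s.
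\end{equation}
The sums converge absolutely, and $d\mathcal E_t=\mathcal E_{t-}\sum_j(e^{-w_j(t)}-1)(Z^j(dt)-l^j_t\,dt)$. So $\mathcal E$ is a positive martingale, bounded on bounded intervals. Under the measure with density process $\mathcal E$, the intensities become $e^{-w_j}l^j$.

\begin{lemma}\label{lem:palm}
Let $\mathcal E^{i,s}$ be the martingale \eqref{expmart} with $l=\lambda$ and $w_j(u)=A(i,j)\phi(u-s)$. For a solution on $\R$ and a measurable $G\ge0$,
\begin{equation}\label{palm}
\E\int G\big(s,Z-\delta_{(i,s)}\big)\,Z^i(ds)=\int\E\big[G(s,Z)\,\lambda^i_s\,\mathcal E^{i,s}_{s+1}\big]\,ds.
\end{equation}
Moreover, two histories that differ by one spike give equivalent laws on $(0,\infty)$.
\end{lemma}

\begin{proof}
An extra spike $(i,s)$ multiplies the later intensities by $e^{-w_j}$, and has no direct effect after time $s+1$. By Girsanov's theorem and uniqueness in law, it changes the law of the future by a positive density of the form \eqref{expmart}. This proves the last assertion.

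For \eqref{palm}, we may assume that $G$ vanishes outside a bounded set of times $s$, and apply Mecke's formula to \eqref{sde}. An extra atom $(s,z)$ of $\Pi^i$ leaves the past unchanged, and creates a spike exactly when $z\le\lambda^i_s$. In that case the conditional law of the later spikes is multiplied by $\mathcal E^{i,s}_{s+1}$. Integrating in $z$ gives \eqref{palm}.
\end{proof}

\begin{lemma}\label{lem:compact}
Take a solution with any history, and shift its spikes in $(0,\infty)$ back by an independent uniform time in $[0,T]$. These laws are tight for the product of the vague topologies, and every limit as $T\to\infty$ is a stationary solution.

Suppose that the baselines lie in $[\mu,K\mu]$, and that spikes and baselines are also shifted by an independent uniform site of $[-n,n]$. Then the joint laws are tight, and every limit as $n,T\to\infty$ is a homogeneous stationary solution.

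For fixed baselines, the stationary solutions form a compact set. In all three cases, the expectations appearing in \eqref{coh} converge along with the laws.
\end{lemma}

\begin{proof}
Poisson domination gives tightness, and uniform integrability of the spike counts. It passes to the limit, which is therefore simple, with no common points and no fixed atoms. This gives the convergence of the expectations. The invariances of the limit come from the averaging.

It remains to identify the intensity. Let $G$ be a bounded continuous function of the baselines and of the spikes before time $a$. Before the limit, we have
\[
\E\Big[G\cdot\Big(Z^i((a,b])-\int_a^b\lambda^i_t\,dt\Big)\Big]=O(1/T),
\]
with no error for stationary solutions. Restricting the sum in \eqref{model} to $j\in\Lambda$ makes $\lambda^i_t$ a continuous function of the spikes and baselines. It changes $\lambda^i_t$ by at most $Ca^\Lambda_i$ in $L^1$, uniformly over all the laws considered. So the expectation above is zero in the limit, and the limit is a solution.
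\end{proof}

\end{document}
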